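# OPTIMAL TOPOLOGIES AND CASCADES OF HOLES IN NETWORKS OF ELASTIC STRINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider static networks of identical elastic strings under finitely many point loads. We minimize the compliance plus a multiple of the total length among all finite graphs, parallel strings being allowed, and ask whether an optimal topology exists. For isotropic strings, in any dimension, it does if the largest resultant of the loads is below the yield force of two strings and is carried more cheaply by two strings than by three. In general it does not. For planar strings whose ratio of longitudinal to transverse stiffness is close to $4/3$, we construct three loads under which every finite graph can be improved. The infimum is attained by a network with infinitely many triangular holes accumulating at an unloaded point. Such loads also exist for isotropic strings with a sufficiently small yield force, as soon as three strings are needed. For these strings the existence threshold is therefore sharp.

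*Key words and phrases.* Metric graphs, topology optimization, compliance, length penalization, calibrations, chattering.

## 1. INTRODUCTION

Networks of elastic strings are among the simplest mechanical structures in which the underlying graph is itself a design variable. See Lagnese, Leugering and Schmidt [8] for the models. Leugering and Sokolowski [10] studied the first order effect of replacing a multiple node by a small cycle, a hole, and applied it to the compliance penalized by the total length. Such sensitivities are meant to lead to an optimal topology, which presupposes that there is one. A fixed price per unit length does exclude arbitrarily thin members. It does not exclude infinitely many ever shorter ones. We show that this can happen with only three loads, and we give a condition under which it cannot.

In several related problems the optimum is finite. Buttazzo, Ruffini and Velichkov [2] obtain finite trees for a scalar Dirichlet energy on metric graphs of given length. Chambolle et al. [3] obtain finitely many curves for the length-penalized compliance of a membrane. Flow networks with a concave cost contain no loops, see Durand [6], and see Cherkashin and Petrov [5] for their edge degrees. With vectorial flows loops do occur, see Marchese, Massaccesi and Tione [13] and Lohmann, Schmitzer and Wirth [11]. The infinite optimal networks of Marchese and Massaccesi [12] and of Paolini, Stepanov and Teplitskaya [15] have infinitely many terminals. Allard and Almgren [1] proved that stationary weighted networks are locally finite if the weights form a discrete set. Our weights are bounded below, but they vary continuously with the forces.

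We now fix the notation. Distinct *terminals* $v_1,\dots,v_N\in\mathbf R^d$, $d\ge2$, carry loads $g_J\in\mathbf R^d$ with $\sum g_J=0$. We consider finite graphs $G$ whose nodes include the terminals. The other nodes are *free* and have $g_J=0$. The edges $e_i$ are straight, with length $\ell_i>0$ and unit vector $\mathbf e_i$. Multiple edges are allowed, and edges may cross or coincide without being connected. As in [10], $\mathcal I_J$ is the incidence set of $v_J$, and $d_{iJ}=-1$ or $1$ according as $e_i$ starts or ends at $v_J$. All strings are made of the same material:

$$K_i=\kappa\,\mathbf e_i\mathbf e_i^T+\kappa^\perp(I-\mathbf e_i\mathbf e_i^T).\tag{1.1}$$

They are called *isotropic* if $\kappa^\perp=\kappa$. A *network* is such a graph together with forces $\sigma_i\in\mathbf R^d$ satisfying

$$-\sum_{i\in\mathcal I_J}d_{iJ}\sigma_i=g_J,\qquad |\sigma_i|\le Y,\tag{1.2}$$

where $Y\in(0,\infty]$ is the yield force. Given $\alpha>0$, we minimize

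$$\mathcal F(G)=\sum_i\ell_i\big(\alpha+\sigma_i\cdot K_i^{-1}\sigma_i\big)\tag{1.3}$$

among all finite networks. For $Y=\infty$ the minimum of the second term over the forces is the compliance. Thus (1.3) is the static case of the functional in [10, Section 7]. For $Y<\infty$ that minimum is the complementary energy of elastic-perfectly plastic strings. The size of the loading is measured by

$$\Gamma=\max_{S\subset\{1,\dots,N\}}\Big|\sum_{J\in S}g_J\Big|.\tag{1.4}$$

Our results are as follows.

- For isotropic strings an optimal finite network exists if $\Gamma^2<6\alpha\kappa$ and $\Gamma<2Y$ (Theorem 3.1).
- For $d=2$, $Y=\infty$ and $\kappa/\kappa^\perp$ close to $4/3$, there are three loads for which no finite network is optimal. Near these data the number of cycles needed is unbounded (Theorem 6.1).
- For isotropic strings with $Y^2/(\alpha\kappa)$ small, there are such loads for every $\Gamma\in(2Y,3Y)$ (Theorem 6.2).

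In the infinite optimum three nearly parallel strings meet in pairs infinitely often in order to equalize their forces. This resembles the chattering of optimal controls found by Fuller [7] and the inelastic collapse of three particles [14]. Optimality is proved by a calibration in the spirit of Lawlor and Morgan [9]. The existence proof uses the monotonicity formula of [1] and the device of counting scales, as in Cheeger and Naber [4].

## 2. PENALIZED PROBLEMS

In Sections 2 and 3 the strings are isotropic. We choose units with $\alpha=\kappa=1$ and put $c_i=1+|\sigma_i|^2$. Constants $C$ depend only on $d$, $Y$, the terminals and the loads. Edges of length zero produced by a construction are contracted, and isolated free nodes are discarded.

Let $\xi$ be a unit vector. The scalar flow $\sigma_i\cdot\xi$ is a sum of flows along cycles and along simple paths between terminals, all following its direction. The paths have total intensity $\sum_J(g_J\cdot\xi)_+\le\Gamma$. Subtracting the cycles preserves (1.2) and increases no $|\sigma_i|$. We call this *removing the cycles*. Afterwards at most $\Gamma$ flows through any free node, or through any family of edges with the same endpoints.

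For $0<\delta\le1$ let $G_\delta$ minimize $\mathcal F+\delta\cdot(\text{number of edges})$. Only finitely many graphs compete. We may project the nodes onto the convex hull of the terminals, and we may bound the forces by removing the cycles in each coordinate direction. Hence $G_\delta$ exists, and we take it in that convex hull. Clearly $\mathcal F(G_\delta)\le C$.

Every free node of $G_\delta$ has *at least three distinct neighbours*. Indeed, a node with one neighbour can be deleted. If it has two, the two bundles of edges at it can be replaced by one straight copy of the bundle that is cheaper per unit length. Varying the position of a free node gives

$$\sum_{i\in\mathcal I_J}d_{iJ}c_i\mathbf e_i=0.\tag{2.5}$$

Let $\mu$ be the length measure on $G_\delta$ weighted by $c_i$. Put $\Theta(x,\rho)=\mu(B(x,\rho))/\rho$, and let $s(x)$ be the distance from $x$ to the terminals different from $x$. Write $n=(y-x)/|y-x|$. For $\rho<s(x)$, testing (2.5) with $y-x$ on the ball gives, for almost every $\rho$,

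$$\Theta(x,\rho)=\sum_{\text{crossings of }\partial B(x,\rho)}c_i|\mathbf e_i\cdot n|.\tag{2.6}$$

Differentiating $\Theta$ in $\rho$ then gives the monotonicity formula

$$\Theta(x,\rho_2)-\Theta(x,\rho_1)=\int_{\rho_1<|y-x|<\rho_2}\frac{1-(\mathbf e\cdot n)^2}{|y-x|}\,d\mu,\qquad\rho_1<\rho_2<s(x).\tag{2.7}$$

**Lemma 2.1.** *There is $\Theta_0$, independent of $\delta$, with $\Theta(x,\rho)\le\Theta_0$ for all $x,\rho$. For each $\Lambda\ge1$ and all sufficiently small $\delta$, a ball of radius $\Lambda\delta$ contains at most $C\Lambda$ nodes.*

*Proof.* At a terminal the first bound follows from (2.7) and $\mu(\mathbf R^d)\le C$. For any other $x$, (2.7) reduces it to $\rho\ge s(x)$. Then $B(x,\rho)\subset B(v_J,2\rho)$ for the nearest terminal $v_J$.

For the second bound, choose a concentric sphere of radius between $\Lambda\delta$ and $2\Lambda\delta$ whose crossings satisfy $\sum c_i\le2\Theta_0$. It encloses at most one terminal. Delete everything inside, and join each crossing, with its force, to that terminal or else to the centre. This costs at most $C\Lambda\delta$, including the penalty. So at most $C\Lambda$ edges were inside, and at most $C$ others meet the ball. $\square$

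From now on we assume

$$\Gamma^2<6,\qquad\Gamma<2Y.\tag{2.8}$$

Connected components always refer to the abstract graph.

**Lemma 2.2.** *There are $\varepsilon_0,\Lambda_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $r\ge\Lambda_0\delta$. In some Euclidean coordinates $(y_1,y')$, let $\Sigma$ be a union of components of the part of $G_\delta$ in $\{|y_1|<3r\}$. Suppose that $\Sigma$ contains no terminal and lies in $\{|y'|\le\varepsilon r\}$. Then, over $|y_1|<r$, all edges of $\Sigma$ make an angle at most $C\varepsilon$ with the axis, and every cross-section without nodes meets at most two of them.*

*Proof.* Consider hyperplanes that avoid the nodes and separate the two ends of the tube. By (2.5), the sum $P=\sum c_i\mathbf e_i$ over the edges of $\Sigma$ crossing such a hyperplane, oriented across it, does not depend on the hyperplane. For its normal $n$ we have $P\cdot n=\sum c_i|\mathbf e_i\cdot n|$. Let $H$ be the axial component of $P$. Since $6rH\le\mu(\Sigma)$, we have $H\le C$.

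Let $\omega$ be a unit vector orthogonal to the axis. The hyperplanes with normals $n_\pm=(4\varepsilon,\pm\omega)$ through points of the tube with $|y_1|<2r$ separate its ends. The numbers $P\cdot n_\pm$ are nonnegative and have sum $8\varepsilon H$. Hence $|\mathbf e_i\cdot\omega|\le C\varepsilon$ for every edge over $|y_1|<2r$.

The total force $\sigma$ through a cross-section of $\Sigma$ is constant. Put

$$h(\sigma)=\min\{k+|\sigma|^2/k:\ k\in\mathbf N,\ k\ge1,\ kY\ge|\sigma|\}.$$

If a cross-section meets $k\ge1$ edges, then

$$H+C\varepsilon^2\ge\sum c_i\ge k+|\sigma|^2/k\ge h(\sigma).\tag{2.9}$$

Choose cross-sections without nodes in $-2r<y_1<-r$ and in $r<y_1<2r$, at distance $\Delta$ from each other. Delete the part of $\Sigma$ between them, which costs at least $H\Delta$. In each of the two sections join the cut ends to the point on the axis. Connect these two points by a bundle of $k_0\le C$ equally loaded strings realizing $h(\sigma)$. This adds at most $C$ edges and costs at most $h(\sigma)\Delta+C\varepsilon r$.

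If $|\sigma|>\Gamma$, also remove the cycles in the direction $\sigma/|\sigma|$. The energy of the bundle per unit length then drops from $|\sigma|^2/k_0$ to at most $\Gamma|\sigma|/k_0$. By minimality of $G_\delta$,

$$H-h(\sigma)+|\sigma|(|\sigma|-\Gamma)_+/k_0\le C(\varepsilon+\delta/r).$$

Together with (2.9), this makes $(|\sigma|-\Gamma)_+$ and $k+|\sigma|^2/k-h(\sigma)$ as small as we please. By (2.8) we then have $|\sigma|\le2Y$, and $1-|\sigma|^2/6$ is bounded below by a positive constant. For $k\ge3$, however,

$$k+|\sigma|^2/k-h(\sigma)\ge(3+|\sigma|^2/3)-(2+|\sigma|^2/2)=1-|\sigma|^2/6.$$

Thus $k\le2$. $\square$

## 3. EXISTENCE OF AN OPTIMAL TOPOLOGY

Fix a centre $x$ and a small $\eta>0$. Call a radius $\rho$ *good* if

$$4\Lambda_0\delta\le\rho<s(x)/8,\qquad\Theta(x,8\rho)-\Theta(x,\rho/8)\le\eta.$$

**Lemma 3.1.** *There is $\eta>0$, independent of $\delta$ and $x$, such that any annulus about $x$ all of whose radii are good contains at most $C$ nodes.*

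*Proof.* Take $x=0$ and let $\rho$ be good. By (2.7) and the Cauchy–Schwarz inequality, the part of $G_\delta$ in $\{\rho/8<|y|<8\rho\}$ has a radial projection onto the unit sphere of length at most $C\sqrt\eta$. Each of its components therefore lies in a cone of aperture $C\sqrt\eta$.

Lemma 2.2 applies, with $r=\rho/4$ and coordinates centred at radius $\rho$, to any union of such components lying within an angle $C\sqrt\eta$ of one ray. In particular, throughout the given annulus all edges are radial up to an angle $C\sqrt\eta$.

We claim that a node $w$ of the annulus is joined by outward edges to at most one other node of the annulus. Suppose that outward edges $e,e'$ lead to distinct nodes $v,v'$ with $|v|\le|v'|$. Both edges stay within an angle $C\sqrt\eta$ of the ray through $w$. Apply Lemma 2.2 at the radius $|v|$ to the union of the components containing them.

Consider whichever of $v,v'$ comes first along the axis. Just before it, the cross-section consists of $e$ and $e'$. So this node has one incoming edge, and hence at least two outgoing ones. The other edge either continues or ends on the same section, at a node with outgoing edges. In both cases a cross-section meets three edges, a contradiction.

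Let $m$ be the number of nodes in the annulus. We may assume that its boundary contains none. By the claim, at most $m$ pairs of them are joined by edges lying in the annulus. By (2.6), at most $4\Theta_0$ edge crossings occur on its boundary. Each node has three distinct neighbours, so $3m\le2m+4\Theta_0$. $\square$

**Theorem 3.1.** *Let the strings be isotropic, and let $d\ge2$ and $N$ be arbitrary. If $\Gamma^2<6\alpha\kappa$ and $\Gamma<2Y$, then $\mathcal F$ attains its minimum among all finite networks.*

*Proof.* We first show that, for small $\delta$, the nonzero distances from any point $x$ to the nodes of $G_\delta$ lie in at most $C$ dyadic intervals $[2^j,2^{j+1})$.

Distances below $4\Lambda_0\delta$ are handled by Lemma 2.1. Between $4\Lambda_0\delta$ and $4s(x)$, all but $C$ dyadic intervals consist of good radii, because $\Theta(x,\cdot)$ is bounded and is monotone below $s(x)$. These intervals form at most $C$ runs, and Lemma 3.1 applies to each run.

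If $x$ is a terminal, this proves the assertion, since $G_\delta$ lies in a fixed bounded set. Otherwise, a distance from $x$ exceeding $4s(x)$ is within a factor $4/3$ of the distance to the nearest terminal. So the assertion holds in this case too.

Let $V_0$ be the set of positions of the nodes. Cover $V_j$ by $C$ sets of diameter at most $\frac18\operatorname{diam}V_j$, and let $V_{j+1}$ be the most populous part. After some number $m$ of steps a single point $x$ remains, and $|V_0|\le C^m$. For $j<m$, some point of $V_j$ has distance between $\frac12\operatorname{diam}V_j$ and $\operatorname{diam}V_j$ from $x$. These $m$ distances lie in distinct dyadic intervals, so $m\le C$.

At most $\Theta_0$ edges end at each position. Hence $G_\delta$ has at most $C$ edges, for all small $\delta$. Among networks with at most $C$ edges the minimum of $\mathcal F$ is attained, by the compactness argument of Section 2. For any finite network $G$, this minimum is at most

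$$\mathcal F(G_\delta)\le\mathcal F(G)+\delta\cdot(\text{number of edges of }G).$$

Let $\delta\to0$. $\square$

The examples in [10] suggest that nodes of degree three are favoured. For the functional (1.3) this depends on the load.

**Proposition 3.1.** *Let the strings be isotropic, $\Gamma^2<\alpha\kappa$ and $\Gamma\le Y$. Then every free node of an optimal network has degree at most three.*

*Proof.* Orient the $n\ge4$ edges at a free node outwards, and put $P_i=c_i\mathbf e_i$ and $X=\sum|\sigma_i|^2$. Optimal forces contain no cycles, so $|\sigma_i+\sigma_j|\le\Gamma$. Moving the common end of $e_i,e_j$ away along a new short edge shows that $|P_i+P_j|\le1+|\sigma_i+\sigma_j|^2$. We square and sum over $i<j$, using $\sum P_i=\sum\sigma_i=0$. This gives

$$(n-2)\big(n+2X+X^2/n\big)\le\tbinom n2+(n-2)(2+\Gamma^2)X.$$

Since $\Gamma^2X-X^2/n\le n\Gamma^4/4$, it follows that $\Gamma^4\ge2(n-3)/(n-2)\ge1$. $\square$

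**Example 3.1.** Let $Y\ge1$. Every network satisfies

$$\mathcal F=\sum\ell_i|\sigma_i-\mathbf e_i|^2-2\sum g_J\cdot v_J.$$

If the terminals are unit vectors with sum zero and $g_J=-v_J$, the star centred at the origin makes the first sum vanish. So at larger loads nodes of any degree are globally optimal, among them the centre of the regular six-star.

## 4. THREE NEARLY PARALLEL STRINGS

We turn to $d=2$, with coordinates $(x,y)$, and write $\mathbf e=(\cos\theta,\sin\theta)$. Let $c(\sigma,\mathbf e)$ be the cost per unit length divided by $\alpha$. We treat two cases together.

**(A)** $Y=\infty$ and $\nu=\kappa^\perp/\kappa\in(0,1)$. We rotate all forces by a right angle and divide them by $\sqrt{\alpha\kappa^\perp}$. Then $c=1+(\sigma\cdot\mathbf e)^2+\nu(\sigma\cdot\mathbf e^\perp)^2$. We put

$$t=1,\quad\beta=0,\quad\rho=-1,\quad\chi=4\nu(1-\nu),\quad M=\operatorname{diag}(2,2-4\nu).$$

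**(B)** The strings are isotropic and $\alpha=\kappa=1$, so $c=1+|\sigma|^2$. We fix $t\in(0,1)$ with $2Y<3t<3Y$ and put

$$\beta=1-t^2,\quad\rho=\sqrt{(1+t^2)/2},\quad\chi=\beta/8,\quad M=\operatorname{diag}(2t,2\rho).$$

Completing squares gives the exact identity

$$c=\sigma\cdot M\mathbf e+\beta|\cos\theta|+\tilde c,\tag{4.10}$$

where in the two cases

$$\tilde c=(\sigma\cdot\mathbf e-1+2\nu\sin^2\theta)^2+\nu(\sigma\cdot\mathbf e^\perp+2\sin\theta\cos\theta)^2+\chi\sin^4\theta,\tag{4.11}$$

$$\tilde c=|\sigma-(t\cos\theta,\rho\sin\theta)|^2+\tfrac\beta2(1-|\cos\theta|)^2.\tag{4.12}$$

We orient all non-vertical edges towards increasing $x$. Then $\tilde c\ge0$, and $\tilde c$ vanishes only for a horizontal string with the force $\sigma^0=(t,0)$.

The terminals will be $v_1=(0,0)$, $v_2=(0,Z)$ and $v_3=(\bar x,\bar y)$, with $Z,\bar x>0$. The loads will satisfy $g_1+g_2=3\sigma^0=-g_3$.

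By (1.2), $\sum\ell_i\sigma_i\cdot M\mathbf e_i=-\sum g_J\cdot Mv_J$. In case (B) at least three strings cross almost every vertical line between $0$ and $\bar x$, because $3t>2Y$. Hence, in both cases,

$$\mathcal F(G)/\alpha\ge\mathcal F_0+\mathcal E(G),\qquad\mathcal E(G)=\sum\ell_i\tilde c_i,\qquad\mathcal F_0=3\beta\bar x-\sum g_J\cdot Mv_J.\tag{4.13}$$

Equality holds if there are exactly three strings over $(0,\bar x)$ and none outside $[0,\bar x]$.

We describe a string by its slope $p=\tan\theta$ and by $z=(u,q)$, where

$$\sigma=\sigma(z)=(t+\sqrt\chi\,q,\ \rho u).$$

Put $\bar z=(-u,q)$ and $L(p,z)=\tilde c/(\chi\cos\theta)$. Then $L(-p,\bar z)=L(p,z)$.

Let $s=\nu-\frac34$ in case (A) and $s=t$ in case (B). Formulae (4.11) and (4.12) define $L$ smoothly for all $s$ near $0$. Expanding them, we find

$$\varepsilon^{-4}L(\varepsilon u-\varepsilon^2w,\varepsilon u,\varepsilon^2q)=\varkappa w^2+(q+\gamma u^2)^2+u^4+O(\varepsilon),\tag{4.14}$$

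where

$$\varkappa=\frac\nu\chi,\quad\gamma=\frac{2\nu-3/2}{\sqrt\chi}\quad\text{in (A)},\qquad\varkappa=\frac{\rho^2}\chi,\quad\gamma=\frac t{2\sqrt\chi}\quad\text{in (B)}.$$

The left side of (4.14) extends smoothly to $\varepsilon=0$, jointly in all variables including $s$. In both cases $\gamma=0$ at $s=0$.

A cross-section consisting of three strings with total force $3\sigma^0$, numbered from below, is described by a *configuration* $X=(a,b,q,q',w_1,w_2,w_3)$:

$$z_1=(a,q),\qquad\bar z_3=(b,q'),\qquad z_2=-z_1-z_3,\qquad p_i=u_i-w_i.$$

We write $\mathcal L(X)=\sum L(p_i,z_i)$ and

$$T_\varepsilon X=(\varepsilon a,\varepsilon b,\varepsilon^2q,\varepsilon^2q',\varepsilon^2w),\qquad|X|=|a|+|b|+|q|^{1/2}+|q'|^{1/2}+|w|^{1/2}.$$

Reflection in a horizontal line produces the *mirror* configuration. It preserves $\mathcal L$, exchanges $(a,q)$ with $(b,q')$, and exchanges $p_1-p_2$ with $p_2-p_3$.

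## 5. ASYMPTOTIC ANALYSIS

With $m=a^2-ab+b^2$ we have $\sum u_i^4=2m^2$. Everything rests on the identity

$$2m^2-\tfrac8{11}\big[(2a-b)a^3+(2b-a)b^3\big]=\tfrac6{11}(a^2-3ab+b^2)^2.\tag{5.15}$$

Its right side vanishes for $b=b_*a$, where $b_*=(3-\sqrt5)/2$. We need a version in which the cubes are replaced by tangent lines.

**Lemma 5.1.** *For $a\ge\frac23$ and $b\le\frac a2$, the function*

$$f(a,b)=2m^2-\tfrac8{11}(2a-b)(3a-2)+\tfrac8{11}(a-2b)(3b_*^2b-2b_*^3)_+$$

*is positive except at $(1,b_*)$. There it vanishes and has a positive definite Hessian.*

*Proof.* If $b<0$, then $2m^2\ge2a^3(a-b)\ge(2a-b)a^3$ and $3a-2\le a^3$, so $f>0$.

Let $b\ge0$ and $\Delta=b-b_*a$. By (5.15),

$$\tfrac{11}8f\ge\tfrac34(a/b_*-b)^2\Delta^2+(2a-b)(a+2)(a-1)^2-(a-2b)(b+2b_*)(b-b_*)^2,$$

and both sides vanish at $(1,b_*)$. We use

$$a/b_*-b\ge2a,\qquad(2a-b)(a+2)\ge\tfrac32a^2,$$

$$(a-2b)(b+2b_*)\le\tfrac18a^2+2b_*a\le\tfrac43a^2,\qquad(b-b_*)^2\le2\Delta^2+\tfrac38(a-1)^2.$$

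These give $\frac{11}8f\ge a^2\big(\frac13\Delta^2+(a-1)^2\big)$. $\square$

We now construct an exact counterpart of the geometric sequence $b_*^n$. For affine functions $\lambda,\lambda'$ put

$$R(X;\lambda,\lambda')=\mathcal L(X)-(p_1-p_2)\lambda(a,q)+(p_3-p_2)\lambda'(b,q').\tag{5.16}$$

For $S=(A,B,D,\zeta)\in\mathbf R^4$ and $\varepsilon>0$ let

$$\lambda_{S,\varepsilon}(a,q)=\varepsilon^3A+\varepsilon^2B(a-\varepsilon)+\varepsilon D(q-\varepsilon^2\zeta).$$

Given $(\varepsilon',S')$, we seek $\vartheta$, $S$ and $w$ such that, with $\varepsilon=\varepsilon'/\vartheta$, the configuration

$$T_\varepsilon(1,\vartheta,\zeta,\vartheta^2\zeta',w)\tag{5.17}$$

is a critical point of $R(\,\cdot\,;\lambda_{S,\varepsilon},\lambda_{S',\varepsilon'})$ with critical value zero. These are eight equations in eight unknowns.

By (4.14), the function $\varepsilon^{-4}R(T_\varepsilon X;\lambda_{S,\varepsilon},\lambda_{S',\varepsilon'})$ extends smoothly to $\varepsilon=0$. For $s=\varepsilon=0$ it equals

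$$\varkappa|w|^2+Q+2m^2-(2a-b)\lambda_{S,1}(a,q)+(a-2b)\lambda_{S',\vartheta}(b,q'),\tag{5.18}$$

where $Q=q^2+q'^2+(q+q')^2$. The equations then read $w=0$ and, with $m=1-\vartheta+\vartheta^2$,

$$\begin{cases}2m^2+Q=(2-\vartheta)A-(1-2\vartheta)\vartheta^3A',\\ 4m(2-\vartheta)=2A+(2-\vartheta)B-\vartheta^3A',\\ 4m(2\vartheta-1)=-A+2\vartheta^3A'-(1-2\vartheta)\vartheta^2B',\\ 4\zeta+2\vartheta^2\zeta'=(2-\vartheta)D,\\ 2\zeta+4\vartheta^2\zeta'=-(1-2\vartheta)\vartheta D'.\end{cases}\tag{5.19}$$

By (5.15) they are solved by $\vartheta=b_*$ and $S=S'=S_*:=(\frac8{11},\frac{24}{11},0,0)$.

At this solution the first equation has zero derivative in $\vartheta$, and the third has derivative $60/11$. Both facts follow from (5.15) with $a=1$. Thus, for fixed $S'$, the linearized equations successively determine $w,\zeta,D,A,\vartheta,B$.

The implicit function theorem now gives $(\vartheta,S,w)$ as a smooth function of $(s,\varepsilon',S')$ near $(0,0,S_*)$. We call $(\varepsilon,S)$ the *predecessor* of $(\varepsilon',S')$. A *chain* is an infinite sequence $(\varepsilon_n,S_n)_{n\ge1}$, with $\varepsilon_n>0$, in which each term is the predecessor of the next. We use the norm

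$$\|S\|=\max(|A|,|B-3A|,|D|,|\zeta|).$$

**Lemma 5.2.** *For every small $\delta>0$ and all sufficiently small $|s|$, there are chains with arbitrarily small $\varepsilon_1$ and with $\|S_n-S_*\|\le\delta$ for all $n$. If $s=0$, then $S_n\to S_*$ and $\varepsilon_{n+1}/\varepsilon_n\to b_*$.*

*Proof.* The first three equations of (5.19) imply

$$(2-\vartheta)(B-3A)=(1-2\vartheta)\vartheta^3(B'-3A')-4Q.$$

Hence the linearization of $S'\mapsto S$ at $S_*$ multiplies both $A'$ and $B'-3A'$ by $(1-2b_*)b_*^3/(2-b_*)<0.01$. In the remaining variables it is

$$\zeta=-2b_*^2\zeta'-\tfrac12(1-2b_*)b_*D',\qquad D=-\frac{6b_*^2\zeta'+2(1-2b_*)b_*D'}{2-b_*}.$$

The absolute row sums are less than $0.34$ and $0.66$. Therefore, near $(0,0,S_*)$,

$$\|S-S_*\|\le\tfrac34\|S'-S_*\|+C(|s|+\varepsilon'),\qquad\tfrac13<\vartheta<\tfrac25.\tag{5.20}$$

Choose $s$ and $\bar\varepsilon$ with $C(|s|+\bar\varepsilon)\le\delta/4$. Start from $(\varepsilon'',S_*)$ with $\varepsilon''$ much smaller than $\bar\varepsilon$. Take predecessors until the scale first exceeds $\bar\varepsilon/3$. By (5.20), all terms stay within $\delta$ of $S_*$, and the last scale is at most $\bar\varepsilon$.

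Number these terms in reverse order, let $\varepsilon''\to0$, and pass to a diagonal subsequence. The limit is a chain. For $s=0$, iterating (5.20) gives $\|S_n-S_*\|\le C\varepsilon_n$. $\square$

For a chain we write $\lambda_n=\lambda_{S_n,\varepsilon_n}$ and $z^n=(\varepsilon_n,\varepsilon_n^2\zeta_n)$. We denote by $X_n$ the critical point (5.17) of $R(\,\cdot\,;\lambda_n,\lambda_{n+1})$. It has $z_1=z^n$ and $\bar z_3=z^{n+1}$. Its slopes satisfy $p_1>p_2$ and $p_3>p_2$, and $\lambda_n(z^n)=\varepsilon_n^3A_n>0$.

Define

$$W=\sup\{0,\lambda_1,\lambda_2,\dots\}.$$

Since $\lambda_n\to0$, the supremum is attained. On bounded sets, $0\le W\le C\varepsilon_1$.

**Proposition 5.1.** *There is $\delta_0>0$ such that, if $|s|$, $\varepsilon_1$ and all $\|S_n-S_*\|$ are at most $\delta_0$, then*

$$\mathcal L(X)\ge(p_1-p_2)W(a,q)+(p_2-p_3)W(b,q')\qquad\text{for }|X|\le\delta_0.\tag{5.21}$$

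*Equality can hold only if $X$ is zero, some $X_n$, or the mirror of some $X_n$.*

*Proof.* Otherwise there is a sequence of counterexamples $X\ne0$ along which $s$, $\varepsilon_1$, $\sup_n\|S_n-S_*\|$ and $r=|X|$ tend to zero. For each of them, $\mathcal L(X)$ is at most the right side of (5.21). We pass to subsequences freely, and assume that $T_{1/r}X$ converges. Its limit has size one.

With $\eta=\varepsilon_n/r$ we have, uniformly in $n$ and for bounded $(a,q)$,

$$r^{-3}\lambda_n(ra,r^2q)=\tfrac8{11}\eta^2(3a-2\eta)+o(1)(\eta+\eta^3).\tag{5.22}$$

This is positive only for bounded $\eta$, and

$$r^{-3}W(ra,r^2q)\le\tfrac8{11}a_+^3+o(1).$$

Since $\mathcal L(X)>0$, one of the two terms on the right of (5.21) is positive. After a reflection it is the first. So $p_1>p_2$ and $W(a,q)=\lambda_n(a,q)>0$ for some $n$.

*Suppose that $p_2\ge p_3$.* The limit of $T_{1/r}X$ then satisfies $2a\ge b$ and $2b\ge a$, so $a,b\ge0$. By (4.14) and (5.15), it also satisfies

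$$\varkappa|w|^2+Q+\tfrac6{11}(a^2-3ab+b^2)^2\le0.$$

But $2(a^2-3ab+b^2)=-(2a-b)(2b-a)-ab$ vanishes in this cone only at the origin. So the limit is zero, a contradiction.

*Suppose that $p_3>p_2$.* Since $W\ge(\lambda_{n+1})_+$, we have

$$\mathcal L(X)-(p_1-p_2)\lambda_n(a,q)+(p_3-p_2)\lambda_{n+1}(b,q')_+\le0,\tag{5.23}$$

with strict inequality if (5.21) fails. By (5.22), $\eta$ is bounded above. It is also bounded away from zero, since otherwise (5.23) would give $\varkappa|w|^2+Q+2m^2\le0$ for the limit of $T_{1/r}X$.

Thus $T_{1/\varepsilon_n}X$ converges. Its limit satisfies $a\ge\frac23$, $a\ge2b$ and

$$\varkappa|w|^2+Q+f(a,b)\le0.$$

By Lemma 5.1 this limit is $X_*=(1,b_*,0,0,0)$.

Near $X_*$ the positive part in (5.23) can be dropped. The functions $\varepsilon_n^{-4}R(T_{\varepsilon_n}\cdot\,;\lambda_n,\lambda_{n+1})$ converge there in $C^2$ to $\varkappa|w|^2+Q+f$. Hence they are eventually strictly convex on a fixed ball about $X_*$. This ball contains their critical point $T_{1/\varepsilon_n}X_n$, where they vanish. So $X=X_n$ and (5.23) is an equality. Then $X$ is not a counterexample. $\square$

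## 6. A CASCADE OF HOLES

Fix $s$ so small that Lemma 5.2 provides chains to which Proposition 5.1 applies. In case (B) we take $s=t>0$. We choose such a chain, with $\varepsilon_1$ small as specified below, and set

$$Z=1,\qquad g_1=\sigma(z^1),\qquad g_2=3\sigma^0-g_1.$$

We first build the infinite network. One string leaves $v_1$ and two leave $v_2$, with the slopes and forces of $X_1$.

In general, stage $n$ starts with a single string at distance $Z_n$ from a node from which the other two issue, and $Z_1=1$. It uses $X_n$ for odd $n$ and the mirror of $X_n$ for even $n$. Denote the slopes of $X_n$ by $p_i^n$. The middle string meets the single one after the horizontal distance $\tau_n$, and the third string is then at distance $Z_{n+1}$, where

$$\tau_n=\frac{Z_n}{p_1^n-p_2^n},\qquad Z_{n+1}=\tau_n(p_3^n-p_2^n).$$

We put a node at the meeting point and begin the next stage. The forces balance because $\bar z_3$ in $X_n$ equals $z_1$ in $X_{n+1}$. In case (B) they stay below $Y$ if $\varepsilon_1$ is small.

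The third string continues straight into the next stage. Indeed, criticality in $w$ and the symmetry of $L$ give

$$L_p(-p_3^n,z^{n+1})=\lambda_{n+1}(z^{n+1})=L_p(p_1^{n+1},z^{n+1}),$$

and $L_{pp}>0$ near zero. So each stage opens a triangular hole, which the next stage closes.

The ratio $\tau_{n+1}/\tau_n=(p_3^n-p_2^n)/(p_1^{n+1}-p_2^{n+1})$ is close to

$$\frac{1-2b_*}{b_*(2-b_*)}=b_*.$$

It is therefore less than $\frac12$, if $\delta_0$ was chosen small enough, and it tends to $b_*$ when $s=0$. The stages converge to a point $(x_\infty,\bar y)$.

We take $v_3=(\bar x,\bar y)$ with $\bar x=x_\infty+1$, and join the limit point to $v_3$ by three horizontal strings with the force $\sigma^0$. Call the resulting network $G_\infty$. Since $R(X_n;\lambda_n,\lambda_{n+1})=0$,

$$\mathcal E(G_\infty)=\chi\sum_n\tau_n\mathcal L(X_n)=\chi\sum_n\big[Z_n\lambda_n(z^n)-Z_{n+1}\lambda_{n+1}(z^{n+1})\big]=\chi\lambda_1(z^1).\tag{6.24}$$

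We can also stop after stage $n$, close the gap by a vertical string, and run three strings with the force $\sigma^0$ straight to $v_3$. These finite networks give equality in (4.13), and their costs tend to $\mathcal F(G_\infty)$.

**Proposition 6.1.** *If $\varepsilon_1$ is small enough, every finite network for these data satisfies $\mathcal E(G)>\chi\lambda_1(z^1)$.*

*Proof.* Call a string *good* if $|p|,|z|\le\delta_1$, and *bad* otherwise. Here $\delta_1$ is independent of the chain. It is so small that good strings have $|\sigma-\sigma^0|<t/10$ and $|p|\le1$, and that three good strings with total force $3\sigma^0$ form a configuration with $|X|\le\delta_0$. By (4.11) and (4.12), there is $c_*>0$ such that all bad strings, including the vertical ones, satisfy

$$\tilde c\ge c_*(1+|\sigma|).\tag{6.25}$$

Define $\Phi:\mathbf R^2\to[0,C\varepsilon_1]$ by

$$\Phi(\sigma(z))=W(z),\qquad\Phi(3\sigma^0-\sigma(z))=W(\bar z)\qquad\text{for }|z|\le\delta_1,$$

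and $\Phi=0$ elsewhere. The two regions are disjoint, and they contain neither $0$ nor $3\sigma^0$.

Add to $G$ horizontal half-lines carrying $g_1$ and $g_2$ from the left into $v_1$ and $v_2$, and one carrying $3\sigma^0$ from $v_3$ to the right. The forces now balance at every node. Let $\psi(x,y)$ be the total force crossing the vertical line at $x$ below the height $y$. It is locally constant off the enlarged network. Put

$$\mathcal P(x)=\int_{\mathbf R}\Phi(\psi(x,y))\,dy.$$

This function is nonnegative and piecewise affine, with finitely many pieces. Far to the left it equals $W(z^1)\ge\lambda_1(z^1)$, and far to the right it vanishes. A jump of $\mathcal P$ is at most $C\varepsilon_1$ times the length of the vertical strings at that abscissa.

Away from finitely many abscissae,

$$-\mathcal P'(x)=\sum_ip_i\big(\Phi(\psi_i^+)-\Phi(\psi_i^-)\big).\tag{6.26}$$

Here the sum runs over the strings of $G$ crossing the line, coincident ones in any order. The values $\psi_i^\pm$ are the partial sums of the forces just above and just below the string. We compare (6.26) with the density

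$$\mathcal X(x)=\sum_i\tilde c_i/\cos\theta_i.$$

Suppose first that all strings on the line are good. Their total force is $3\sigma^0$ for $0<x<\bar x$ and zero otherwise. So there are exactly three of them, or none. With three strings, (6.26) is the right side of (5.21). In either case $-\chi\mathcal P'\le\mathcal X$.

Suppose next that there is a bad string. By the balance of the first force component, the number of good strings is at most $(3t+\sum_{\rm bad}|\sigma_i|)/(0.9t)$. Then (6.25) gives $\sum|p_i|\le C\mathcal X$. For small $\varepsilon_1$ it follows that $\chi|\mathcal P'|\le\frac12\mathcal X$. Likewise, by (6.25), $\chi$ times a jump of $\mathcal P$ is at most half the contribution to $\mathcal E$ of the vertical strings at that abscissa.

Integrating, we obtain $\mathcal E(G)\ge\chi W(z^1)$. Suppose that equality holds. Then there are no bad strings, $\mathcal P$ is continuous, and (5.21) is an equality on almost every line over $(0,\bar x)$.

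Let $x_*$ be the supremum of the set where $\mathcal P>0$. On a short interval to the left of $x_*$ the configuration is constant and $\mathcal P'<0$. By Proposition 5.1, the configuration there is some $X_n$ or its mirror, say $X_n$. Let $y_2\le y_3$ be the heights of the two upper strings. On this interval

$$\mathcal P\ge(y_3-y_2)\,W(z^{n+1}).$$

The right side is nonnegative and strictly increasing, because $p_3^n>p_2^n$ and $W(z^{n+1})>0$. This contradicts $\mathcal P(x_*)=0$. $\square$

By (4.13), (6.24) and Proposition 6.1, the infimum of $\mathcal F$ over finite networks equals $\mathcal F(G_\infty)$ and is not attained. We state the outcome in the two cases.

**Theorem 6.1.** *Let $d=2$, $Y=\infty$ and $\alpha>0$. For every ratio $\kappa/\kappa^\perp$ in an open interval containing $4/3$, there are three terminals and balanced loads with the following properties.*

*(i) No finite network minimizes $\mathcal F$.*

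*(ii) The infimum is the cost of a network with infinitely many triangular holes, which converge to a point that is not a terminal. If $\kappa/\kappa^\perp=4/3$, the ratio of the diameters of consecutive holes tends to $(3-\sqrt5)/2$.*

*(iii) For every $n$ there are $\eta>0$ and a neighbourhood of these terminals and balanced loads in which every network with at most $n$ independent cycles misses the infimum by at least $\eta$.*

*Proof.* Only (iii) remains. Suppose that it fails along data converging to ours.

For $\nu\ge\frac12$ we have $c+\partial_\theta^2c>0$. So the cost of an edge with a given force is a convex function of its edge vector, and free nodes of degree two can be removed without increasing $\mathcal F$. We also delete free leaves and components without terminals. The remaining networks have a bounded number of edges and lie in a bounded set.

Pass to a subsequence with a fixed graph and convergent nodes, and contract the edges whose lengths tend to zero. On the other edges the forces are bounded. In the limit we obtain a finite network for our data, whose cost is at most the lower limit of the perturbed infima.

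That lower limit is at most our infimum. Indeed, each truncation of $G_\infty$ is connected, so it can be adapted to nearby data with a small change of cost. The limit network is therefore optimal, contrary to (i). $\square$

**Theorem 6.2.** *There is $Y_0>0$ such that the following holds for isotropic strings with $Y\le Y_0\sqrt{\alpha\kappa}$, in every dimension $d\ge2$.*

*(i) If $\Gamma<2Y$, an optimal finite network exists for all terminals and loads.*

*(ii) For every $\Gamma\in(2Y,3Y)$ there are three terminals and loads of size $\Gamma$ for which no finite network is optimal. The infimum is the cost of a planar network with infinitely many triangular holes.*

*Proof.* For $4Y_0^2\le6$, (i) is contained in Theorem 3.1. For (ii), use case (B) with $t=\Gamma/3<Y$, which is small if $Y_0$ is. For small $\varepsilon_1$ the largest resultant of the loads is $|g_3|=3t=\Gamma$. If $d>2$, projecting nodes and forces onto the plane preserves (1.2) and does not increase $\mathcal F$. So the planar result applies. $\square$

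## 7. OTHER MATERIALS AND LOADS

**Remark 7.1.** For the data of Theorems 6.1 and 6.2(ii), every finite network is strictly improved by a sufficiently long truncation of $G_\infty$. No sequence of finitely many graph operations can therefore end at a global optimum. Theorem 6.1(iii) shows that the complexity of good designs cannot be bounded in terms of the number of loads, even on compact sets of data.

**Remark 7.2.** The interval in Theorem 6.1 and the constant $Y_0$ come from a compactness argument and are not explicit. The loads producing an infinite cascade are specially chosen, and we do not claim that they fill an open set.

Three static cases remain undecided: isotropic strings with $Y=\infty$ and $\Gamma^2\ge6\alpha\kappa$, the endpoint $\Gamma=2Y$, and existence under small loads for anisotropic strings, where (2.7) is not available. The time-harmonic problem of [10] is not treated here.
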